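\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools,enumerate}
\usepackage[margin=1.2in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\st}{\ \ \mbox{subject to}\ \ }
\newcommand{\uf}{\underline{f}}
\newcommand{\ub}{\underline{b}}
\newcommand{\uD}{\underline{D}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\E}{E}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Worst case optimal value in nonconvex programming with narrow interval data: a minimax theorem for most costs and right-hand sides}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The worst case optimal value of a problem with interval data is bounded from below by the optimal value of its robust counterpart. The two values agree for inequality constrained linear programs, but a single absolute value can separate them. We prove that for narrow intervals they agree exactly for most costs and right-hand sides, without convexity, smoothness or a constraint qualification. The domain is any compact set, the functions are continuous, and the objective and each of $m$ inequalities have their own compact set of linear perturbations. If the cost and the right-hand side are drawn from cubes of side $\sigma$, equality fails with probability at most $(W_0+3\sqrt{mHW})/\sigma$. Here $W_0$ and $W$ are the total widths of the uncertainty in the objective and in the constraints, and $H$ is the range of the objective. The square root cannot be improved. For bounded and normalized absolute value linear programs in which every right-hand side is random, we reduce the dependence on the radius $\delta$ to $\delta\log(1/\delta)$, which is optimal up to the logarithm.
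\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\paragraph{Interval absolute value linear programming.}
An absolute value linear programming (AVLP) problem \cite{HlaHar,Man} reads
\begin{align}\label{avlp}
f(A,b,c,D)=\max\ c^Tx \st Ax-D|x|\le b,
\end{align}
where $D\ge0$. Hlad\'{\i}k \cite{Hla} let the data range independently over intervals $\bm A,\bm b,\bm c,\bm D$ with $\uD\ge0$, and he reduced the best case to one real problem. For the worst case optimal value $\uf=\inf f(A,b,c,D)$ he obtained the lower bound
\begin{align}\label{lower}
\uf^L=\max\ c_c^Tx-c_\Delta^T|x| \st A_cx+(A_\Delta-\uD)|x|\le\ub,
\end{align}
where the subscripts $c$ and $\Delta$ denote midpoints and radii.

Problem \eqref{lower} is the robust counterpart of \eqref{avlp}: one solution has to serve all realizations. In $\uf$, the solution is chosen after the realization is known. So the equation $\uf=\uf^L$ is a minimax statement for a nonconvex problem. It is proved in \cite{Hla} under a sign condition that is tested after solving, and under nondegenerate basis stability of a linear relaxation. Two-variable examples there show that it can fail, and that $\uf$ need not be attained. A characterization of $\uf$ is left open.

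\paragraph{The goal.}
We ask how often \eqref{lower} is the exact answer. The matrices and the radii are fixed, while the cost and the right-hand side are drawn from cubes of side $\sigma$. The results are as follows.
\begin{itemize}
\item Theorem~\ref{thmMain} holds for every continuous problem on a compact set whose objective and inequalities carry row-wise linear uncertainty. Except with probability
$$\big(W_0+3\sqrt{mHW}\big)/\sigma,$$
the worst case value equals the robust value and is attained. The bound involves only the number $m$ of uncertain inequalities, the range $H$ of the objective, and the total widths $W_0,W$ of the uncertainty in the objective and in the constraints. Certain constraints, including equations and integrality, are arbitrary and are not perturbed.
\item Both terms of this bound are needed (Example~\ref{exObj} and Proposition~\ref{propSharp}).
\item Theorem~\ref{thmAvlp} concerns bounded and normalized AVLP problems, possibly mixed-integer, in which all right-hand sides are random. For radii at most $\delta$, the probability of a gap is $O(mn^2R\sigma^{-2}\delta\log(1/\delta))$, where $n$ is the number of variables and $R$ bounds the feasible set. The dependence on $\delta$, $\sigma$ and $R$ is optimal up to the logarithm.
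\end{itemize}
The bounds are informative for widths that are polynomially small in these parameters. Example~\ref{exAvlp} shows that such a restriction is unavoidable.

\paragraph{Related work.}
For $D=0$, the equation $\uf=\uf^L$ follows from the theorem of Rohn and Kreslov\'a \cite{RohKre}: if every realization of an interval system of linear inequalities is solvable, then they have a common solution. In robust optimization, static solutions are known to be as good as adjustable ones under row-wise uncertainty for linear problems \cite{BGGN}, and for nonlinear ones under convexity or fixed recourse assumptions \cite{MarHer}. For nonconvex problems, Royset \cite{Roy} estimates the distance between the robust and the nominal value.

Spingarn and Rockafellar \cite{SpiRoc} proved that smooth programs are nondegenerate for almost all costs and right-hand sides. That result needs smoothness and gives no uniform radius. Quantitative statements come from smoothed analysis. They cover linear programs with a perturbed matrix \cite{SpiTen} and binary problems \cite{BeiVoc,Fri}; a model that keeps the matrix fixed is used for the simplex method in \cite{BBHK}. The stability results in this line show that an optimal basis or vertex is insensitive to small errors. Our general setting has no such object, and the proof does not show stability of the optimal solution. We are not aware of an earlier theorem giving exact minimax equality in this generality. Classical tools are credited where they are used.

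\paragraph{Notation.}
We write $e$ for the vector of ones, $e_j$ for a unit vector, and $\|\cdot\|$ for the maximum norm and the induced matrix norm. Signs and absolute values act entrywise, $\sgn(0)=1$, and $\max\emptyset=-\infty$. For $s\in\{\pm1\}^n$ we put, as in \cite{Hla},
$$A_{e,-s}=A_c+A_\Delta\diag(s),\qquad c_{-s}=c_c-\diag(s)c_\Delta .$$
The \emph{total width} of a nonempty compact set $U\subset\R^n$ is
$$\wid(U)=\sum_{j=1}^n\Big(\max_{u\in U}u_j-\min_{u\in U}u_j\Big).$$
Throughout, $Q_b\subset\R^m$ and $Q_c\subset\R^n$ are closed axis-parallel cubes of side $\sigma>0$. Probabilities refer to independent uniform $b\in Q_b$ and $c\in Q_c$.

\paragraph{Preliminaries.}
We need two elementary facts. The second is a form of the rising sun lemma of F.~Riesz.

\begin{lemma}\label{lemLine}
Let $E\subseteq Q_b$ be measurable and $v\ne0$. If $\{t: b+tv\in E\}$ has measure at most $\ell$ for every $b$, then $\Pr(E)\le\ell\|v\|_1/\sigma$.
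\end{lemma}

\begin{proof}
The projection of $Q_b$ onto $v^\perp$ has volume $\sigma^{m-1}\|v\|_1/\|v\|_2$, and each fibre of $E$ has length at most $\ell\|v\|_2$.
\end{proof}

\begin{lemma}\label{lemSun}
Let $F$ be nondecreasing and right-continuous on $[t_0,\infty)$, with values in an interval of length $H$, and let $\lambda>0$. The set of $t$ such that $F(t+\eta)>F(t)+\lambda\eta$ for some $\eta>0$ has measure at most $H/\lambda$.
\end{lemma}

\begin{proof}
The function $\hat F(t)=\sup_{\eta\ge0}(F(t+\eta)-\lambda\eta)$ is nondecreasing and $F\le\hat F\le\sup F$. Hence $\int\hat F'\le H$. At a point $t$ of the set we have $\hat F(t)>F(t)$. By right-continuity, small $\eta$ can be omitted from the supremum, so $\hat F(t+\tau)=\hat F(t)+\lambda\tau$ for small $\tau>0$. Thus $\hat F'=\lambda$ almost everywhere on the set.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
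\section{General results}

\paragraph{The model.}
Let $Z$ be a nonempty compact subset of a Euclidean space. For $z\in Z$, we denote by $x\in\R^n$ its first $n$ coordinates, and similarly $x',x^*$ for $z',z^*$. These are the variables with uncertain coefficients. Let $\varphi,g_1,\dots,g_m\colon Z\to\R$ be continuous, and let $U_0,\dots,U_m\subset\R^n$ be nonempty and compact. A \emph{realization} is a tuple $u=(u_0,\dots,u_m)\in U_0\times\dots\times U_m$, and its optimal value is
\begin{align}\label{gen}
f(u)=\max_{z\in Z}\ \varphi(z)+(c-u_0)^Tx \st g_i(z)+u_i^Tx\le b_i,\ \ i=1,\dots,m.
\end{align}
Interval data correspond to boxes $U_i$. The worst case optimal value is $\uf=\inf_uf(u)$. Put
$$h_i(x)=\max_{u_i\in U_i}u_i^Tx,\qquad G_i(z)=g_i(z)+h_i(x).$$
The robust counterpart is
\begin{align}\label{rob}
\uf^L=\max_{z\in Z}\ \varphi(z)+c^Tx-h_0(x) \st G(z)\le b,
\end{align}
and clearly $\uf^L\le\uf$. Define
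$$W_0=\wid(U_0),\qquad W=\sum_{i=1}^m\wid(U_i).$$
Finally, let $H$ be the length of an interval containing $\varphi(z)+(c-u_0)^Tx$ for all $z\in Z$, $c\in Q_c$ and $u_0\in U_0$.

\paragraph{Costs with no gap.}
Instead of starting from $c$ and looking for a saddle point, we start from an auxiliary cost $d$ and construct a cost $c$ that has one. Then we show that the construction does not lose volume. Fix $\lambda>0$ and put
$$
\psi_d(z)=\varphi(z)+d^Tx+\lambda\sum_{i=1}^mh_i(x),\qquad
\nu_b(z)=\min\{\eta\ge0: G(z)\le b+\eta e\}.
$$

\begin{proposition}\label{propSaddle}
Suppose that $z^*$ maximizes $\psi_d-\lambda\nu_b$ over $Z$ and that $G(z^*)\le b$. Choose $u_i^*\in U_i$ with $(u_i^*)^Tx^*=h_i(x^*)$ for $i=0,\dots,m$, and let
\begin{align}\label{shift}
c=d+u_0^*+\lambda\sum_{i=1}^mu_i^*.
\end{align}
Then $z^*$ is optimal both for \eqref{rob} and for the realization $u^*$, and $\uf=\uf^L=f(u^*)$.
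\end{proposition}

\begin{proof}
Let $z$ be feasible for $u^*$. Then $G_i(z)-b_i\le h_i(x)-(u_i^*)^Tx$, and the right-hand side is nonnegative. Hence $\nu_b(z)\le\sum_{i=1}^m(h_i(x)-(u_i^*)^Tx)$. It follows that
\begin{align*}
\varphi(z)+(c-u_0^*)^Tx
&=\varphi(z)+d^Tx+\lambda\sum_{i=1}^m(u_i^*)^Tx
\le\psi_d(z)-\lambda\nu_b(z)\\
&\le\psi_d(z^*)=\varphi(z^*)+c^Tx^*-h_0(x^*)\le\uf^L.
\end{align*}
Thus $f(u^*)\le\psi_d(z^*)\le\uf^L\le\uf\le f(u^*)$. The point $z^*$ is feasible in both problems and has the objective value $\psi_d(z^*)$ in both.
\end{proof}

Let $\Psi\colon Z\to\R$ be continuous. The function $d\mapsto\max_{z\in Z}(\Psi(z)+d^Tx)$ is convex, so it is differentiable on a Borel set $\Omega$ of full measure. The $x$-part of any maximizer is a subgradient. Therefore, for $d\in\Omega$, all maximizers share the same $x$-part $x(d)$, which is a Borel function of $d$. The next lemma is in the spirit of the Alexandrov--Bakelman--Pucci estimate, which also measures a set through a map of slopes.

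\begin{lemma}\label{lemVol}
Let $v\colon\R^n\to\R^n$ be a Borel map with finitely many values such that $(v(x)-v(x'))^T(x-x')\ge0$ for all $x,x'$. Then $T(d)=d+v(x(d))$ satisfies $\vol T(K)=\vol K$ for every Borel set $K\subseteq\Omega$.
\end{lemma}

\begin{proof}
The map $T$ is a translation on each of finitely many Borel pieces, so it suffices to prove that it is injective. Let $T(d)=T(d')$, and let $z,z'$ be maximizers for $d,d'$. The numbers
$$\Psi(z)-\Psi(z')+d^T(x-x')\quad\mbox{and}\quad\Psi(z')-\Psi(z)+d'^T(x'-x)$$
are nonnegative. Their sum is
$$(d-d')^T(x-x')=-(v(x)-v(x'))^T(x-x')\le0.$$
So both vanish, and $z'$ is a maximizer for $d$ as well. Since $d\in\Omega$, we get $x'=x$. Hence $v(x')=v(x)$ and $d'=d$.
\end{proof}

\paragraph{The minimax theorem.}
It remains to see how often the penalty $\lambda\nu_b$ is exact. Exactness is equivalent to calmness \cite{Bur}, and Clarke \cite{Cla} deduced from monotonicity that calmness holds for almost all right-hand sides. Lemma~\ref{lemSun} makes his argument quantitative.

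\begin{theorem}\label{thmMain}
In the model \eqref{gen}, outside an event of probability at most
\begin{align}\label{bound}
\frac{W_0+3\sqrt{mHW}}{\sigma},
\end{align}
one of the following holds.
\begin{enumerate}[(i)]
\item All realizations are infeasible.
\item There are $z^*\in Z$ and a realization $u^*$, with $(u_i^*)^Tx^*=h_i(x^*)$ for all $i$, such that $z^*$ is optimal both for \eqref{rob} and for $u^*$.
\end{enumerate}
In either case $\uf=\uf^L$, and this value is attained by a realization.
\end{theorem}

\begin{proof}
Put $\mu=mHW/\sigma^2$. We may assume $\mu\le1$. We show that, for every $\lambda>0$, (i) or (ii) holds outside an event of probability at most
\begin{align}\label{boundLambda}
\mu+\frac{mH}{\lambda\sigma}+\frac{W_0+\lambda W}{\sigma}.
\end{align}
The infimum over $\lambda$ is $\mu+2\sqrt\mu+W_0/\sigma$, which is at most \eqref{bound}. We may assume $W_0+\lambda W<\sigma$. Let $B$ be the set of $b\in Q_b$ for which \eqref{rob} is feasible. If $m=0$, the exceptional sets of right-hand sides in Steps 1 and 2 are empty.

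\emph{Step 1: infeasibility.}
As $c$ ranges over $Q_c$, the number $c^Tx$ ranges over an interval of length $\sigma\|x\|_1$. So $\|x\|\le H/\sigma$ on $Z$. Consequently, a point that is feasible for some realization satisfies $G(z)\le b+(HW/\sigma)e$. On a line with direction $e$, the right-hand sides $b\notin B$ with a feasible realization thus have parameter length at most $HW/\sigma$. By Lemma~\ref{lemLine}, case (i) holds on an event of probability at least $1-\Pr(B)-\mu$.

\emph{Step 2: exactness of the penalty.}
Let
$$V=U_0+\lambda(U_1+\dots+U_m),\qquad Q'=\{d: d+V\subseteq Q_c\}.$$
Then $Q'$ is a box and
\begin{align}\label{volQ}
\vol Q'/\vol Q_c\ge1-\wid(V)/\sigma=1-(W_0+\lambda W)/\sigma .
\end{align}
Let $\mathcal K$ be the set of $(b,d)\in Q_b\times Q'$ such that $\psi_d-\lambda\nu_b$ has a maximizer $z^*$ with $G(z^*)\le b$. This set is compact.

Fix $d\in Q'$. Given $z$, choose $u_i\in U_i$ attaining $h_i(x)$ and put $c=d+u_0+\lambda\sum_{i\ge1}u_i$. Then $c\in Q_c$ and $\psi_d(z)=\varphi(z)+(c-u_0)^Tx$. Hence the values of $\psi_d$ lie in an interval of length $H$. Consider
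$$F(b)=\max\{\psi_d(z): z\in Z,\ G(z)\le b\}.$$
On each line with direction $e$, it is finite on a closed half-line. It is nondecreasing there, and right-continuous by compactness of $Z$.

If $b\in B$ and $(b,d)\notin\mathcal K$, then some $z$ has $\psi_d(z)-\lambda\nu_b(z)>F(b)$. With $\eta=\nu_b(z)$, this gives $\eta>0$ and $F(b+\eta e)>F(b)+\lambda\eta$. By Lemmas~\ref{lemSun} and~\ref{lemLine}, such $b$ have probability at most $mH/(\lambda\sigma)$. Integrating over $d$ and using \eqref{volQ}, we obtain
\begin{align}\label{volK}
\frac{\vol\mathcal K}{\vol(Q_b\times Q_c)}\ge\Pr(B)-\frac{mH}{\lambda\sigma}-\frac{W_0+\lambda W}{\sigma}.
\end{align}

\emph{Step 3: from $d$ to $c$.}
Let $\mathcal G$ consist of all pairs $(b,d+v)$, where $(b,d)\in\mathcal K$, the point $z^*$ is as in the definition of $\mathcal K$, and $v$ maximizes $v^Tx^*$ over $V$. This is a compact subset of $Q_b\times Q_c$. A maximizer over a Minkowski sum is a sum of maximizers, so $d+v$ has the form \eqref{shift}. By Proposition~\ref{propSaddle}, case (ii) holds on $\mathcal G$.

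Fix $b$, and denote by $\mathcal K_b$ and $\mathcal G_b$ the sections at $b$. Let $V_k\subseteq V$ be an ordered finite $1/k$-net, and let $v_k(x)$ be the first maximizer of $v^Tx$ over $V_k$. Lemma~\ref{lemVol} applies to $v_k$ and $\Psi=\psi_0-\lambda\nu_b$. So the sets
$$E_k=\{d+v_k(x(d)): d\in\mathcal K_b\cap\Omega\}\subseteq Q_c$$
all have volume $\vol\mathcal K_b$. Since $Q_c$ has finite volume, the points lying in infinitely many $E_k$ form a set of volume at least $\vol\mathcal K_b$.

Let $c$ be such a point. For infinitely many $k$, write $c=d_k+v_k(x_k)$, where $d_k\in\mathcal K_b$ and $z_k$ is a maximizer for $d_k$ with $G(z_k)\le b$. Along a subsequence, $(d_k,z_k,v_k(x_k))$ converges to some $(d,z^*,v)$. By continuity, $z^*$ is a maximizer for $d$ with $G(z^*)\le b$, and $v$ maximizes $v^Tx^*$ over $V$. Thus $c=d+v\in\mathcal G_b$.

We conclude that $\vol\mathcal G_b\ge\vol\mathcal K_b$, and so $\vol\mathcal G\ge\vol\mathcal K$. Cases (i) and (ii) are disjoint. Adding \eqref{volK} to the estimate of Step~1 proves \eqref{boundLambda}.
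\end{proof}

\paragraph{Consequences.}
For interval data, the worst realization can be written down.

\begin{corollary}\label{corInt}
Consider the interval AVLP problem with an additional constraint $x\in Z$, where $Z\subset\R^n$ is any nonempty compact set. Let $\ub\in Q_b$ and $c_c\in Q_c$ be random, and let $\bm A$, $\bm D$ and $c_\Delta$ be fixed. Put $W_0=2e^Tc_\Delta$ and $W=2e^TA_\Delta e$. Outside an event of probability \eqref{bound}, either some realization is infeasible, or \eqref{lower} has a unique optimal solution $x^*$ in $Z$ and
$$\uf=\uf^L=f(A_{e,-s},\ub,c_{-s},\uD),\qquad s=\sgn(x^*).$$
\end{corollary}

\begin{proof}
The choice $b=\ub$, $D=\uD$ gives the smallest feasible set, so we may fix it. The problem then has the form \eqref{gen} with $\varphi=0$, $g(x)=A_cx-\uD|x|$ and boxes $U_i$ centered at the origin. In Step~3 above, $V$ is the box with radius $r=c_\Delta+\lambda A_\Delta^Te$. The map $v(x)=\diag(\sgn(x))r$ maximizes $v^Tx$ over $V$ and has finitely many values. So Lemma~\ref{lemVol} applies directly, with no passage to a limit, and Proposition~\ref{propSaddle} yields the stated realization. Uniqueness holds almost surely because $\uf^L$, when finite, is convex in $c_c$ and every optimal solution is a subgradient.
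\end{proof}

In the feasible case, two real problems therefore give $\uf$ together with a proof of correctness: one is a lower bound and the other a realization. The widths of $\bm b$ and $\bm D$ are unrestricted. So are the widths in any column whose variable has a fixed sign on $Z$, since those intervals can be replaced by their worst endpoints beforehand. Rows of $\bm A$ without uncertainty can be moved into $Z$, and their right-hand sides then need not be random.

We mention two more uses of Theorem~\ref{thmMain}. First, it covers polynomial programs on compact sets with interval coefficients in the objective and the inequalities. One takes for $x$ the monomials with uncertain coefficients, and each of them needs a random cost. Second, suppose that some variables in \eqref{gen} are fixed in advance and the others may adapt to $u$. The optimal value of every such adjustable robust problem lies between $\uf^L$ and $\uf$. Outside the event of Theorem~\ref{thmMain}, adaptivity gains nothing, even with integer or nonconvex uncertain recourse.

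\paragraph{Sharpness.}
The first term of \eqref{bound} is attained exactly.

\begin{example}\label{exObj}
Let $m=0$, $Z=\{\pm1\}$, $\varphi=0$, $Q_c=[-\sigma/2,\sigma/2]$ and $U_0=[-\delta,\delta]$ with $\delta\le\sigma/2$. For $|c|<\delta$ we have $\uf=0$ and $\uf^L=|c|-\delta<0$. This has probability $W_0/\sigma$.
\end{example}

The square root in the second term is also genuine, already for one interval coefficient.

\begin{proposition}\label{propSharp}
Let $\delta=N^{-2}$ for an integer $N\ge2$. There is a problem \eqref{gen} with $m=n=1$, $U_0=\{0\}$, $U_1=[-\delta,\delta]$, $Q_b=Q_c=[0,1]$ and $H\le4$ such that $\Pr(\uf>\uf^L)\ge\sqrt\delta/4$.
\end{proposition}

\begin{proof}
We build a forest of half-open intervals with $N$ generations. The roots are the $N$ equal parts of $[0,1)$. Each interval $J$ is cut into $N$ equal parts. The first part is denoted by $J^0$. The others are the children of $J$, unless $J$ is in the last generation. The parts $J^0$ are disjoint and have total length $1-(1-1/N)^N>0.6$.

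Let $r_J$ and $\beta_J$ be the right endpoints of $J$ and $J^0$. Summing over intervals of the forest, define
$$\ell_J(b)=\sum_{I\supseteq J}\frac{r_I-b}{N|I|},\qquad
\ell_J^-(b)=\sum_{I\supsetneq J}\frac{r_I-b}{N|I|}.$$
On $J$ we have $0\le\ell_J^-\le\ell_J\le1$. Write the slope of $\ell_J$ as $-1/\omega_J$, so that $N|J|/2\le\omega_J\le N|J|\le1$. The number $p_J=b+\omega_J\ell_J(b)$ does not depend on $b$ and lies in $[0,2]$.

The problem is
$$\max\ p+cx \st w+ux\le b,\ \ (x,p,w)\in Z,$$
where $u\in[-\delta,\delta]$. The set $Z$ consists of the points $z_J=(-\omega_J,p_J,\beta_J-\delta\omega_J)$ and the segment $\{(\varepsilon,t,t): -1\le t\le2\}$, for a small $\varepsilon\in(0,1]$. All objective values lie in $[-1,3]$. The point $z_J$ has the objective value $b+\omega_J(\ell_J(b)-c)$, and it is feasible in \eqref{rob} exactly when $b\ge\beta_J$. The best feasible point of the segment has the value $b+(c-u)\varepsilon$ in the realization $u$, and $b+(c-\delta)\varepsilon$ in \eqref{rob}.

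Take $b$ in the interior of some $J^0$ and $\ell_J^-(b)<c<\ell_J(b)$. Since $\ell_J-\ell_J^-\ge1/(2N)$ on $J^0$, these pairs have total probability more than $0.3/N$.

Suppose $\beta_I\le b$. A term of $\ell_I(b)$ is positive only if its interval contains $b$, that is, only if the interval is $J$ or an ancestor of $J$. It cannot be $J$, because $I\subseteq J$ would give $\beta_I\ge\beta_J>b$. Hence $\ell_I(b)\le\ell_J^-(b)<c$, and $z_I$ has a value smaller than $b$. In contrast, $z_J$ has a value larger than $b$. For all small $\varepsilon$, therefore, $\uf^L=b+(c-\delta)\varepsilon$, and this is smaller than the value of $z_J$.

Since $2\delta\omega_J\ge|J|/N=|J^0|$, the point $z_J$ is strictly feasible for $u=\delta$. So it is feasible for all $u\ge\delta-\gamma$, with some $\gamma>0$. For the remaining $u$, the segment gives $f(u)\ge\uf^L+\gamma\varepsilon$. Thus $\uf>\uf^L$ for all small $\varepsilon$. By Fatou's lemma, one sufficiently small $\varepsilon$ works on an event of probability at least $1/(4N)$.
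\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Absolute value linear programs}

The gap in Proposition~\ref{propSharp} comes from points that lie on the wrong side of $x=0$ at $\delta^{-1/2}$ different scales. We now show that for an AVLP problem with all right-hand sides random, only $O(\log(1/\delta))$ scales matter.

\paragraph{Assumptions.}
In this section, $b=\ub$ and $c=c_c$ are random, $D=\uD\ge0$, and
$$g(x)=A_cx-D|x|,\qquad G(x)=g(x)+A_\Delta|x|,\qquad q(x)=c^Tx-c_\Delta^T|x|.$$
Any fixed subset of the variables may be required to be integer. There are no other side constraints. We assume that $Q_b\subseteq[-1,1]^m$, $Q_c\subseteq[-1,1]^n$ and
\begin{gather}
\big\||A_c|+D\big\|\le1,\qquad \|x\|\le R\max_ig_i(x)\ \ \mbox{for all }x\in\R^n,\label{norm}\\
\|A_\Delta\|\le\delta,\qquad\|c_\Delta\|_1\le\delta,\qquad 0<\delta\le\tfrac12.\label{rad}
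\end{gather}
The first condition in \eqref{norm} is a scaling of the rows. The second expresses boundedness, and it holds with $R=1$ if the system contains bounds on all $\pm x_j$. Together they imply $R\ge1$. Nothing is assumed about the conditioning of submatrices.

Denote the value \eqref{lower} by $F(b,c)$. When it is finite, define the set of almost optimal points
$$\mathcal S_\eta(b,c)=\{x: G(x)\le b+\eta e,\ q(x)\ge F(b,c)-\eta\},$$
where $x$ obeys the integrality requirements. All events below are semialgebraic.

\paragraph{Isolation.}
The next lemma follows the idea of the isolation lemma \cite{MVV} and of its use in \cite{BeiVoc}: one exposes a single cost coefficient last. A worst case value over that coefficient serves as a monotone potential.

\begin{lemma}\label{lemIso}
Fix an index $j$ and numbers $\theta\in\R$, $w>0$, $0<\eta\le1$. The probability that $F(b,c)$ is finite and $\mathcal S_\eta(b,c)$ meets both half-spaces $x_j\le\theta-w$ and $x_j\ge\theta+w$ is at most $24mnR\eta/(\sigma^2w)$.
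\end{lemma}

\begin{proof}
If $G(x)\le2e$, then $\|x\|\le2R$. So we may assume $|\theta|\le2R$. Fix all entries of $c$ except $c_j$, and let $c(t)$ be the vector with $c_j=t$. For $\beta\le2e$ put
$$\Phi(\beta)=\min_t\big(F(\beta,c(t))-\theta t\big),$$
where $t$ runs over the range of $c_j$. The finite values of $\Phi$ lie in $[-5nR,5nR]$, and we replace $-\infty$ by $-5nR$. The function $\Phi$ is nondecreasing. Since $Q_b\setminus(Q_b+\eta e)$ has probability at most $m\eta/\sigma$,
\begin{align}\label{mean}
\E\big(\Phi(b+\eta e)-\Phi(b)\big)\le10mnR\eta/\sigma.
\end{align}

Fix $b$ with $F(b,c)$ finite, and let $t^*$ attain the minimum for $\beta=b+\eta e$. It does not depend on $c_j$. If the event occurs, some $x\in\mathcal S_\eta(b,c)$ satisfies $(t^*-c_j)(x_j-\theta)\ge w|t^*-c_j|$. Hence
$$\Phi(b+\eta e)\ge q(x)-\theta c_j+(t^*-c_j)(x_j-\theta)\ge\Phi(b)-\eta+w|t^*-c_j|.$$
This confines $c_j$ to an interval of length $2(\Phi(b+\eta e)-\Phi(b)+\eta)/w$. Divide by $\sigma$, and use \eqref{mean} and $\sigma\le2$.
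\end{proof}

\begin{theorem}\label{thmAvlp}
Under the assumptions of this section, there is an absolute constant $C$ such that, outside an event of probability at most
$$C\,\frac{mn^2R}{\sigma^2}\,\delta\log\frac1\delta,$$
we have $\uf=\uf^L$. Moreover, outside this event either some realization is infeasible, or $\uf=f(A_{e,-s},\ub,c_{-s},\uD)$, where $s$ is the sign of any optimal solution of \eqref{lower}.
\end{theorem}

\begin{proof}
We may assume $\delta\le1/(8R)$, since otherwise the bound exceeds $1$ for large $C$. If $g(x)\le b$, then $\|x\|\le R$ and $G(x)\le b+\delta Re$. By Lemma~\ref{lemLine}, the probability that \eqref{lower} is infeasible while $g(x)\le b$ is feasible is at most $mR\delta/\sigma$. If both are infeasible, we are done. So we consider only data with $F(b,c)$ finite.

\emph{Step 1: all scales down to $\delta$.}
Apply Lemma~\ref{lemIso} with
$$\theta=\pm3r/4,\qquad w=r/4,\qquad\eta=4\delta r$$
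for every $j$ and every $r=2^k\delta\le2R$, $k=0,1,\dots$ Note that $\eta\le1$ and that $\eta/w=16\delta$ does not depend on $r$. There are at most $2\log_2(1/\delta)$ values of $r$. So the union of these events has probability $O(mn^2R\sigma^{-2}\delta\log(1/\delta))$. Call $(b,c)$ \emph{regular} if $F(b,c)$ is finite and none of the events occurs. Choosing $r\le t<2r$, we see that regular data have the following property.
\begin{itemize}
\item[$(*)$] For every $j$, $\epsilon\in\{\pm1\}$ and $t\in[\delta,2R]$, the set $\mathcal S_{2\delta t}(b,c)$ does not meet both half-spaces $\epsilon x_j\le t/4$ and $\epsilon x_j\ge t$.
\end{itemize}

\emph{Step 2: continuous variables stay away from zero.}
Fix $c$ and a continuous variable $x_j$. Let $E$ be the set of $b\in Q_b$ such that $(b,c)$ is regular and \eqref{lower} has an optimal solution with $0\le x_j\le\delta$. Put $v=g(e_j)=(A_c-D)e_j$. By \eqref{norm}, $\|v\|\ge1/R$. If $x_j\ge0$, then $|x_j+\tau|\ge|x_j|+\tau$ for every real $\tau$. As $D\ge0$, this gives
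\begin{align}\label{transl}
G(x+\tau e_j)\le G(x)+\tau v+\delta|\tau|e,\qquad
q(x+\tau e_j)\ge q(x)+\tau c_j-\delta|\tau|.
\end{align}

Suppose that $b$ and $b'=b+tv$ lie in $E$, with such optimal solutions $x$ and $x'$, and that $t\ge4\delta$. Note that $t\le\sigma/\|v\|\le2R$. There are two cases.
\begin{itemize}
\item If $F(b,c)+tc_j\ge F(b',c)$, then $x+te_j\in\mathcal S_{\delta t}(b',c)$ by \eqref{transl}. Its $j$th entry is at least $t$, while $x'_j\le t/4$. This contradicts $(*)$ at $b'$.
\item Otherwise $x'-te_j\in\mathcal S_{\delta t}(b,c)$ by \eqref{transl}. Its $j$th entry is at most $-t/2$, while $x_j\ge0$. This contradicts $(*)$ at $b$, with $\epsilon=-1$ and $t/2$ in place of $t$.
\end{itemize}
Hence Lemma~\ref{lemLine} gives $\Pr(E)\le4\delta\|v\|_1/\sigma$. The case $-\delta\le x_j\le0$ is symmetric, with $v=g(-e_j)$. By \eqref{norm}, the sum of these bounds over all $j$ and both signs is at most $8m\delta/\sigma$. So we may assume that $(b,c)$ is regular and that $|x_j^*|>\delta$ for every optimal solution $x^*$ of \eqref{lower} and every continuous variable.

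\emph{Step 3: the worst realization.}
Let $x^*$ be such a solution and $s=\sgn(x^*)$. In the realization $(A_{e,-s},b,c_{-s},D)$, the point $x^*$ is feasible and has the value $F(b,c)$. Every feasible $x$ satisfies $g(x)\le(1+\delta\|x\|)e$, whence $\|x\|\le2R$. Let $x$ be optimal for this realization, and put
$$\omega=\max_k(-s_kx_k)=-s_jx_j .$$
Suppose that $\omega>0$. Then $0\le|x|-\diag(s)x\le2\omega e$, and \eqref{rad} yields
$$G(x)\le b+2\delta\omega e,\qquad q(x)\ge c_{-s}^Tx-2\delta\omega\ge F(b,c)-2\delta\omega.$$
So both $x$ and $x^*$ lie in $\mathcal S_{2\delta\omega}(b,c)$. If $\omega\ge\delta$, this contradicts $(*)$ with $\epsilon=-s_j$ and $t=\omega$. If $\omega<\delta$, then $x_j$ is a continuous variable, so $s_jx_j^*>\delta$, while $s_jx_j<0$. This contradicts $(*)$ with $\epsilon=s_j$ and $t=\delta$.

Therefore $|x|=\diag(s)x$. Then $x$ is feasible in \eqref{lower} with the same objective value, and $\uf\le f(A_{e,-s},b,c_{-s},D)\le\uf^L\le\uf$.
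\end{proof}

\paragraph{Examples.}
The factor $R\delta/\sigma^2$ in Theorem~\ref{thmAvlp} is necessary. The following example adapts the tie between two orthants from \cite[Example~1]{Hla}.

\begin{example}\label{exAvlp}
Let $\sigma\le1/4$ and $\delta\le\sigma^2$, and consider
\begin{align*}
\max\ c_1x_1+c_2x_2\st&x_1\le b_1,\ \ -x_1\le b_2,\ \ x_2\le b_3,\ \ -x_2\le b_4,\\
&{-|x_1|}\le b_5,\ \ [-\delta,\delta]\,x_1+4\sigma x_2\le b_6.
\end{align*}
The random data are $b_1,\dots,b_4,c_2\in[1-\sigma,1]$, $b_5\in[-\frac12,-\frac12+\sigma]$, $b_6\in[0,\sigma]$ and $c_1\in[-\frac\sigma2,\frac\sigma2]$. Condition \eqref{norm} holds with $R=1$.

The variable $x_1$ can take both signs, and $|x_1|\ge1/4$. For a realization $a\in[-\delta,\delta]$, the best $x_2$ is $(b_6-ax_1)/(4\sigma)$. Choosing the sign of $x_1$ according to $a$, we get $\uf\ge c_2b_6/(4\sigma)$. On the other hand,
$$\uf^L=\frac{c_2b_6}{4\sigma}+\max_{x_1}\Big(c_1x_1-\frac{c_2\delta}{4\sigma}|x_1|\Big).$$
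So there is a gap whenever $|c_1|<3\delta/(16\sigma)$, which has probability $3\delta/(8\sigma^2)$.

Dividing $A_c$ and $D$ by $R\ge1$ has the same effect on the gap as multiplying $\delta$ by $R$. We thus obtain
$$\Pr(\uf>\uf^L)\ge\frac{3R\delta}{8\sigma^2}\qquad\mbox{for }\delta\le\sigma^2/R.$$
In particular, the gap has constant probability at $\delta=\sigma^2/R$. Since $H=O(R)$ here, this is, up to a constant, the radius at which Theorem~\ref{thmMain} stops being informative.
\end{example}

\begin{example}
Both vectors have to be random. If we fix $c=(0,1)^T$ in Example~\ref{exAvlp}, there is a gap for all $b\in Q_b$, however small $\delta>0$ is. For a fixed right-hand side, take the constraints
$$-1\le x\le1,\qquad -|x|\le-1,\qquad[-\delta,\delta]\,x\le0.$$
Every realization admits $x=1$ or $x=-1$, but neither point serves all of them. Hence $\uf>\uf^L=-\infty$ for all $c$ and all $\delta>0$.
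\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

Under narrow row-wise linear uncertainty, the worst case optimal value of any continuous problem on a compact set equals the value of its robust counterpart for most costs and right-hand sides. In the width of the constraint uncertainty, the exceptional fraction has the order of a square root in general. It is almost linear for the AVLP problems of Section~3. For interval data, the worst case is then attained at explicit endpoints.

These results do not characterize $\uf$ for every instance or for wide intervals, and the robust counterpart is still an NP-hard problem. Two quantitative questions remain open. Can the logarithm be removed from Theorem~\ref{thmAvlp}? What is the optimal dependence of the two theorems on $m$ and $n$?

\end{document}
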